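# Sampling Gaussian distributions on the Stiefel manifold St(p,n), n > 2p: an exact algorithm and a hardness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian distribution on a Riemannian homogeneous space has density proportional to $\exp(-d^2(\bar X,\cdot)/2\sigma^2)$. We study the complexity of drawing samples from it on the Stiefel manifold of orthonormal $p$-frames in $\mathbf R^n$, for $n>2p$. Every $O(n)$-invariant metric on this manifold is a weighted Euclidean metric plus a quadratic form $Q$ in the vertical velocity. For $Q\ge0$, which includes the Euclidean metric, we show that the Gaussian becomes log-concave in the coordinate $\bar X^TY$. This leads to an exact sampler for every $\sigma>0$ and a randomized approximation scheme for the normalizing factor. The expected time of the sampler is polynomial in $n$, the conditioning of the metric, and the numbers of input and output bits. We also prove that the sign condition cannot be relaxed uniformly. For every $\delta>0$, even approximate sampling is NP-hard for metrics lying between $1-\delta$ times a weighted Euclidean metric and that metric.

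## 1 Introduction

Orthonormal frames arise as data in computer vision, signal processing and medical imaging. Chakraborty and Vemuri [1] proposed to model them by the Gaussian distribution $\mathcal N(\bar X,\sigma)$, whose density with respect to Riemannian volume is

$$
\frac1{C(\sigma)}\exp\Big(-\frac{d^2(\bar X,Y)}{2\sigma^2}\Big).\tag{1.1}
$$

On a homogeneous space $C(\sigma)$ does not depend on $\bar X$, so the maximum likelihood estimate of $\bar X$ is the Fréchet mean. To simulate from this model one needs a sampler, and to compare likelihoods at different scales one needs $C(\sigma)$.

On symmetric spaces, polar coordinates reduce both tasks to explicit densities. They are used in [2] for spaces of non-compact type and in [3] for complex projective space. The Stiefel manifold $\mathrm{St}(p,n)$ is in general not symmetric. The sampler of [1, Proposition 3.2] lifts a sample from the Grassmannian along a horizontal tangent vector. Its output therefore lies in a set of dimension at most $p(n-p)$. For $p\ge2$ this set has volume zero, so the output does not follow (1.1).

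A Metropolis–Hastings scheme for (1.1) on homogeneous spaces is described in [4], where the samples serve as noise for differential privacy. Convergence bounds are available for manifold Langevin algorithms with smooth potentials [5], and for geodesic walks, including Bingham–von Mises–Fisher targets on Stiefel manifolds [6]. The density (1.1) presents further obstacles. Its exponent is not geodesically convex, and it is not smooth at the cut locus. The distance has no closed form [7], and the usual logarithm algorithms are not guaranteed to find minimal geodesics [8]. We know of no earlier sampler for (1.1) on Stiefel manifolds with a polynomial guarantee for all $\sigma$.

### 1.1 Key Contributions

Write an invariant metric as $g(\Delta)=\operatorname{tr}(\Delta H\Delta^T)+Q(X^T\Delta)$, and call it *admissible* if $Q\ge0$. The Euclidean metric $\operatorname{tr}(\Delta^T\Delta)$ adopted in [1] is admissible. For $n>2p$ we prove the following.

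(i) For admissible metrics and every $\sigma$, the matrix $\bar X^TY$ has a log-concave law. If $n\ge2p+2$, the Gaussian also satisfies a Poincaré inequality with a constant independent of $\sigma$ (Theorems 3.1 and 3.2).

(ii) For admissible metrics of polynomial conditioning, the Gaussian can be sampled exactly in expected polynomial time, and $C(\sigma)$ can be approximated in randomized polynomial time. No truncation of the support or bound on $\sigma$ is needed (Theorem 4.1).

(iii) Suppose that $H$ may vary and that $Q$ may be negative by an arbitrarily small fixed fraction of the first term. Then neither task can be done in polynomial time, even approximately, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.1).

Several tools are borrowed. Passing to Gram matrices to gain convexity is the principle of semidefinite relaxation [9]. The reduction of geodesics to $2p$ dimensions is familiar from [10]. The grid walk for log-concave functions is due to Applegate and Kannan [11], and we make it exact by the device of Göbel, Liu, Manurangsi and Pappik [12].

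Optimization over the Stiefel manifold is known to be NP-hard [13]. In (iii), however, there is no objective function, and by homogeneity the location carries no information, so the instance has to be encoded in the metric. We recover its solution from samples by path sampling [14], with the ambient dimension $n$ as the path parameter.

Section 2 collects the background. Section 3 proves (i), Section 4 gives the algorithm, and Section 5 proves hardness. Section 6 concludes.

## 2 Mathematical Background: Invariant metrics and the Gram coordinate

Throughout, $\|\cdot\|$ is the Frobenius norm, and $\mathbb B$ is the set of real $p\times p$ matrices of operator norm at most $1$.

**Invariant metrics:** Let $\mathrm{St}(p,n)=\{X\in\mathbf R^{n\times p}:X^TX=I\}$ with $n>p$. A tangent vector at $X$ has the form $\Delta=XA+\Delta_\perp$, where $A=X^T\Delta$ is skew and $X^T\Delta_\perp=0$. The stabilizer $O(n-p)$ fixes $A$ and acts on $\Delta_\perp$ from the left. Hence the $O(n)$-invariant metrics are exactly the positive definite forms

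$$
g(\Delta)=\operatorname{tr}(\Delta H\Delta^T)+Q(X^T\Delta),\tag{2.1}
$$

where $H\succ0$ and $Q$ is a quadratic form on skew matrices. We write $g_H$ for the weighted Euclidean metric, given by $Q=0$. The Riemannian volume of (2.1) is a multiple of the uniform distribution.

**Definition 2.1.** The metric (2.1) is *admissible* if $Q\ge0$. It is *$\kappa$-bounded* if $\kappa^{-1}\|\Delta\|^2\le g(\Delta)\le\kappa\|\Delta\|^2$.

The same pair $(H,Q)$ defines a metric for every $n>p$, and neither property depends on $n$.

**Proposition 2.1.** *Let $g$ be $\kappa$-bounded.*

*(a) There is a function $\Phi$ on $\mathbb B$ such that $d^2(X,Y)=\Phi(X^TY)$ on $\mathrm{St}(p,n)$ for every $n\ge2p$.*

*(b) If $g$ is admissible, then $\Phi$ is convex.*

*(c) For some $\Lambda$ polynomial in $p$ and $\kappa$,*

$$
\frac2\kappa\operatorname{tr}(I-M)\le\Phi(M)\le5\kappa\operatorname{tr}(I-M),\qquad
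|\Phi(M)-\Phi(M')|\le\Lambda\|M-M'\|^{1/2}.\tag{2.2}
$$

*In particular, $\Phi\le10\kappa p$ and $d(X,Y)\le2\sqrt\kappa\,\|X-Y\|$.*

*Proof.* (a) Two pairs with the same $X^TY$ are related by an element of $O(n)$. Thus $d^2=\Phi_n(X^TY)$, and $\Phi_n\le\Phi_{2p}$ by inclusion. Conversely, let $\gamma$ be a minimal geodesic in $\mathrm{St}(p,n)$. Take a $2p$-dimensional subspace containing the columns of $\gamma(0)$ and $\gamma'(0)$. Reflection in this subspace is an isometry that fixes the initial data, so it fixes $\gamma$. Hence $\gamma$ lies in a copy of $\mathrm{St}(p,2p)$, and $\Phi_{2p}\le\Phi_n$.

(b) Let $\gamma_0,\gamma_1$ be minimal geodesics on $[0,1]$ for $M_0,M_1$, and put

$$
\gamma=\begin{bmatrix}\sqrt{1-t}\,\gamma_0\\ \sqrt t\,\gamma_1\end{bmatrix}.
$$

Each of $\gamma^T\gamma$, $\gamma^T\gamma'$, $\gamma'^T\gamma'$ and $\gamma(0)^T\gamma(1)$ is the convex combination of the corresponding matrices for $\gamma_0$ and $\gamma_1$. So $\gamma$ is a curve of frames with $\gamma(0)^T\gamma(1)=(1-t)M_0+tM_1$. Since $Q$ is convex, its energy is at most $(1-t)\Phi(M_0)+t\Phi(M_1)$. Now apply (a).

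(c) It suffices to prove the first two inequalities for the Euclidean metric (compare [8]). The lower bound holds because $\|X-Y\|^2=2\operatorname{tr}(I-M)$.

For the upper bound, let $M\in O(p)$ have eigenvalues $e^{i\theta_j}$, with $|\theta_j|\le\pi$. Rotate each invariant plane, and turn each eigenvector with eigenvalue $-1$ through a spare dimension. This gives

$$
\Phi(M)\le\sum_j\theta_j^2\le\frac{\pi^2}2\operatorname{tr}(I-M).
$$

By (b), the outer inequality extends to the convex hull of $O(p)$, which is $\mathbb B$.

Finally, put $Y_M=[M;(I-M^TM)^{1/2}]$. The triangle inequality gives

$$
|\Phi(M)^{1/2}-\Phi(M')^{1/2}|\le2\sqrt\kappa\,\|Y_M-Y_{M'}\|.
$$

The matrix square root is $\frac12$-Hölder with constant $1$ in operator norm, which yields the last inequality of (2.2). ∎

**Model of computation:** The input consists of $n,p,\kappa$ in unary, rational data $H,Q,\bar X,\sigma$ in binary, and a precision $k$ in unary. A *sampler with error $\varepsilon$* is a randomized Turing machine that prints a matrix within $2^{-k}$ of a random frame $Y$, where the law of $Y$ is within total variation distance $\varepsilon$ of $\mathcal N(\bar X,\sigma)$. It is *exact* if $\varepsilon=0$.

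**Standard facts:** We use the following published results.

- **(F1)** If $Y$ is uniform on $\mathrm{St}(p,n)$ and $n\ge2p$, then $\bar X^TY$ has density proportional to $\det(I-M^TM)^{(n-2p-1)/2}$ on $\mathbb B$ [15, Chapter 7].
- **(F2)** Let a probability density on an open convex set be proportional to $e^{-V_0-V_1}$, with $V_0$ smooth, $\nabla^2V_0\succ0$ and $V_1$ convex. Then $\operatorname{Var}\varphi\le E\langle(\nabla^2V_0)^{-1}\nabla\varphi,\nabla\varphi\rangle$ [16].
- **(F3)** Let $f$ be continuous and log-concave on a convex body of diameter $D$. If a polyhedral surface $\Sigma$ divides the body into $S_1$ and $S_2$, then $\int_\Sigma f\ge\frac2D\min_i\int_{S_i}f$ [17].
- **(F4)** A finite lazy reversible chain with stationary law $\pi$ and conductance $\phi$ satisfies $|P^T(c,c')/\pi(c')-1|\le(1-\phi^2/2)^T/\pi_{\min}$ [18].
- **(F5)** A Lipschitz convex function with an approximate evaluation oracle can be minimized over a convex body to accuracy $2^{-k}$. The time is polynomial in $k$, the dimension, and the bit lengths of bounds for the Lipschitz constant and the inner and outer radii. It suffices to have a separation oracle, or a weak membership oracle together with an inscribed ball [19, Chapter 4].

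## 3 Gaussian distribution on the Stiefel manifold

From now on $n>2p$, and we put

$$
\alpha=\frac{n-2p-1}2,\qquad b(M)=-\log\det(I-M^TM).
$$

**Theorem 3.1.** *Let $n>2p$. For any invariant metric, a sample from $\mathcal N(\bar X,\sigma)$ has the representation*

$$
Y=\bar XM+V(I-M^TM)^{1/2}.\tag{3.1}
$$

*Here $V$ is a uniform $p$-frame orthogonal to $\bar X$, and $M$ is independent of $V$, with density on $\mathbb B$ proportional to*

$$
\exp\Big(-\frac{\Phi(M)}{2\sigma^2}-\alpha\,b(M)\Big).\tag{3.2}
$$

*If the metric is admissible, this density is log-concave for every $\sigma>0$.*

*Proof.* Take $M=\bar X^TY$. Formula (3.2) follows from (F1) and Proposition 2.1(a). Formula (3.1) is the polar decomposition of $Y-\bar XM$. The stabilizer of $\bar X$ preserves the Gaussian, fixes $M$, and acts transitively on the possible $V$. So $V$ is uniform conditionally on $M$.

For the last claim, write $b=-\log\det P$ with $P=I-MM^T$. Along the line $M+tK$ we have $P''=-2KK^T$, and therefore

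$$
\nabla^2b[K,K]=\operatorname{tr}\big((P^{-1}P')^2\big)+2\operatorname{tr}(K^TP^{-1}K)\ge2\operatorname{tr}(K^TP^{-1}K).\tag{3.3}
$$

Thus $b$ is convex. So is $\Phi$, by Proposition 2.1(b), and $\alpha\ge0$. ∎

A first consequence is that the Gaussian has no bottleneck on the manifold itself, at any scale.

**Theorem 3.2.** *Let $g$ be admissible and $\kappa$-bounded, and let $n\ge2p+2$. For every $\sigma>0$ and every smooth $f$, under $\mathcal N(\bar X,\sigma)$,*

$$
\operatorname{Var}f\le\frac{3\kappa}{n-2p-1}\,E\,|\operatorname{grad}_gf|_g^2 .
$$

*Proof.* Let $\nabla f$ denote the gradient for the Euclidean metric on $\mathrm{St}(p,n)$, so that $\|\nabla f\|^2\le\kappa|\operatorname{grad}_gf|_g^2$. Take $\bar X=[I;0]$, and let $\bar f$ be the average of $f$ over the group $SO(n-p)$ fixing $\bar X$. Then $\bar f=\varphi(M)$ for some $\varphi$, and

$$
\operatorname{Var}f=E(f-\bar f)^2+\operatorname{Var}\bar f.
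$$

Let $L_{ij}$ be the generators of the coordinate rotations in $SO(n-p)$. The first nonzero eigenvalue of $-\sum_{i<j}L_{ij}^2$ on this group is $n-p-1$. With $Z=(\nabla f)Y^T$ we have

$$
\sum_{i<j}(L_{ij}f)^2\le\sum_{i<j}(Z_{ij}-Z_{ji})^2\le2\|\nabla f\|^2.
$$

Applying the Poincaré inequality of the group along each orbit gives $E(f-\bar f)^2\le\frac2{n-p-1}E\|\nabla f\|^2$.

Now let $G$ be the gradient of $\varphi$ in $M$. The part of $\nabla\bar f$ orthogonal to the columns of $Y$ is $(I-YY^T)\bar XG$, whose squared norm is $\operatorname{tr}G^T(I-MM^T)G$. By (F2), (3.3) and Jensen's inequality,

$$
\operatorname{Var}\bar f\le\frac1{2\alpha}E\operatorname{tr}G^T(I-MM^T)G\le\frac{E\|\nabla\bar f\|^2}{n-2p-1}\le\frac{E\|\nabla f\|^2}{n-2p-1}.
$$

Adding the two bounds completes the proof. ∎

For the Euclidean metric, taking $f=Y_{11}$ and $\sigma\to\infty$ shows that no constant below $1/n$ works for all $\sigma$. The bound thus has the right order when $n\ge3p+1$.

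## 4 Sampling algorithm

**Theorem 4.1.** *For $n>2p$, admissible $\kappa$-bounded metrics and all rational $\sigma>0$, there is an exact sampler for $\mathcal N(\bar X,\sigma)$. Its expected running time is polynomial in $n$, $\kappa$, the bit length of the data, and the output precision $k$.*

*Under the same assumptions, $C(\sigma)$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

We first show how to evaluate (3.2). We then construct a piecewise constant envelope for it, sample the envelope exactly, and finish by rejection.

### 4.1 Evaluating the density

**Proposition 4.1.** *For an admissible $\kappa$-bounded metric, $\Phi(M)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the input size. Only polynomially many digits of $M\in\mathbb B$ are used.*

*Proof.* *Taylor coefficients.* Let $\gamma:[0,1]\to\mathrm{St}(p,2p)$ be a minimal geodesic for $M$. Choose a basis $A_a$ of the skew matrices that is orthonormal for $\operatorname{tr}(AHA^T)+Q(A)$. Let $Z_i$ run over the polynomial vector fields

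$$
XA_a\qquad\text{and}\qquad(I-XX^T)E_{rs}H^{-1/2},
$$

where the $E_{rs}$ are the $2p\times p$ matrix units. These fields are tangent to the manifold, and the cometric of $g$ is $\sum_i\langle P,Z_i(X)\rangle^2$. Hence geodesics are projections of trajectories of the polynomial Hamiltonian $\frac12\sum_i\langle P,Z_i(X)\rangle^2$.

This Hamiltonian has degree at most $6$, and its coefficients are polynomially bounded in $p$ and $\kappa$. At any time $t_0$ we may start the trajectory from the tangent vector $P$ representing $g(\gamma',\cdot)$. Its norm is polynomially bounded, since $\Phi\le10\kappa p$.

By Cauchy's existence theorem, there is an integer $K$, polynomial in $p$ and $\kappa$, with the following property. Around each $t_0$, the curve $\gamma$ extends holomorphically to $|t-t_0|\le4/K$ and stays within distance $1$ of $\gamma(t_0)$. Cauchy's estimates then give

$$
\gamma\Big(\frac{j+s}K\Big)=\sum_{m\ge0}C_{jm}s^m,\qquad\|C_{jm}\|\le4^{-m}\quad(m\ge1).\tag{4.1}
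$$

*A convex program.* Fix a degree $D\ge1$ and put $\eta=2^{-D}$. Below, $O^*$ hides factors polynomial in $p,\kappa,D$. Consider matrix polynomials

$$
P_j(s)=\sum_{m\le D}C_{jm}s^m,\qquad0\le j<K,
$$

with unknown coefficients having $p$ columns and any number of rows. Our variable is the Gram matrix $G=(C_{jm}^TC_{j'm'})\succeq0$. We impose the following constraints, all linear in $G$:

- $\operatorname{tr}G\le K(p+1)$;
- each entry of each coefficient of $P_j^TP_j-I$ has modulus at most $\eta$;
- $\|P_j(1)-P_{j+1}(0)\|^2\le\eta$;
- each entry of $P_0(0)^TP_{K-1}(1)-\widetilde M$ has modulus at most $\eta$, where $\widetilde M$ is a rational matrix within $\eta/4$ of $M$.

We minimize

$$
\mathcal E(G)=K\sum_j\int_0^1\Big[\operatorname{tr}(HP_j'^TP_j')+Q\big(\operatorname{skew}(P_j^TP_j')\big)\Big]ds.
$$

Because $Q\ge0$, this is a convex quadratic function of $G$.

*Its value.* Truncating (4.1) causes errors of size $O^*(4^{-D})$. Once $D$ exceeds a constant multiple of $\log(2p\kappa)$, the truncation gives a feasible $G_0$ with slack at least $\eta/2$ in each linear constraint, and $\mathcal E(G_0)\le\Phi(M)+O^*(\eta)$.

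Conversely, factor any feasible $G$, using at least $2p$ rows. The curves $P_j(P_j^TP_j)^{-1/2}$ lie on a Stiefel manifold and are $O^*(\eta)$-close to the $P_j$ in $C^1$. By Cauchy–Schwarz their total length is at most $(\mathcal E(G)+O^*(\eta))^{1/2}$.

By Proposition 2.1(c), the gaps between consecutive curves can be closed with total length $O^*(\eta^{1/2})$. The endpoints $X,Y$ of the resulting path satisfy $\|X^TY-M\|=O^*(\eta)$. So (2.2) gives

$$
\Phi(M)\le\mathcal E(G)+O^*(\eta^{1/2}).
$$

Therefore the minimum is within $2^{-k-1}$ of $\Phi(M)$ for some $D=O(k+\log(2p\kappa))$. Adding a small multiple of the identity to $G_0$ shows that the feasible set contains a ball of radius $\eta/O^*(1)$. Now apply (F5). ∎

### 4.2 An envelope

For small $\sigma$, the skew and symmetric parts of $M-I$ have different scales, so we rescale them. Put $q=p^2$ and $\rho=\min(1,\sigma)$. For $x\in\mathbf R^{p\times p}=\mathbf R^q$ define

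$$
A=\tfrac1{10}\operatorname{skew}x,\qquad S=\tfrac12I+\tfrac1{10}\operatorname{sym}x,\qquad M(x)=I+\rho A-\rho^2S,
$$

$$
N(x)=\rho^{-2}(I-M^TM)=2S-(A-\rho S)^T(A-\rho S).
$$

In these affine coordinates, (3.2) is proportional to $e^{-U}$, where

$$
U(x)=\frac{\Phi(M(x))}{2\sigma^2}-\alpha\log\det N(x)+u_0
$$

if $N(x)\succ0$, and $U(x)=\infty$ otherwise. The function $U$ is convex by Theorem 3.1.

**Lemma 4.1.** *There are polynomially bounded integers $u_0$ and $B\ge q$ such that*

- *$U\le B$ on the unit ball;*
- *$U(x)\ge\max(0,\|x\|/B-B)$ for all $x$;*
- *$U=\infty$ outside $\mathcal D=[-2^B,2^B]^q$.*

*Proof.* On the unit ball we have $0.4I\preceq S\preceq0.6I$ and $\|A\|\le0.1$. Hence $N\succeq0.31I$, and $\Phi/2\sigma^2\le2\kappa p$ by (2.2). This gives the first bound.

Now suppose that $N(x)\succ0$, and put $t=\operatorname{tr}S$. Then $S\succ0$ and $\|A\|^2\le2t$, so $\|x\|\le20(t+p)$. Also $\rho^2t=\operatorname{tr}(I-M)\le2p$. This gives the third claim.

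If $\sigma\le1$, then (2.2) gives $\Phi/2\sigma^2\ge t/\kappa$. If $\sigma>1$, then $t\le2p$. Since $\det N\le(2t)^p$, in both cases

$$
U-u_0\ge\frac{t-2p}\kappa-\alpha p\log(2t)\ge\frac t{2\kappa}-\mathrm{poly}(n,\kappa).
$$

The second claim follows by choosing first $u_0$ and then $B$. ∎

Put $L=4B$ and

$$
W(x)=\inf_y\{U(y)+L\|x-y\|\}.
$$

This function is convex and $L$-Lipschitz, and $0\le W\le U$.

**Lemma 4.2.** $\int e^{-W}\le2\int e^{-U}$.

*Proof.* If $t\ge\|x-y\|$, then $x=y+tv$ for some $\|v\|\le1$. Convexity gives $U(x/(1+t))\le U(y)+tB$. Integrating over these $t$ and optimizing over $y$, we get

$$
e^{-W(x)}\le L\int_0^\infty e^{-(L-B)t}\,e^{-U(x/(1+t))}\,dt.
$$

Now integrate in $x$ and use $(1+t)^q\le e^{qt}$. The resulting factor is $L/(L-B-q)\le2$. ∎

Divide the cube $\mathcal C=[-10B^3,10B^3]^q$ into $J$ cells of side $h=1/(Lq)$. Note that $\log J$ is polynomially bounded.

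At the centre $x$ of a cell, $W(x)$ is the infimum of $u+L\|x-y\|$ over the convex set

$$
\{(y,u):U(y)\le u\le3B+10LB^3q\}.
$$

This set has polynomial diameter and contains the unit ball centred at $(0,B+1)$. It has a weak membership oracle, because $N(y)\succ0$ can be decided exactly for rational $y$ and Proposition 4.1 then approximates $U(y)$.

By (F5) we can compute $W$ at the centre to within $1/2$. On the cell, $W$ differs from its central value by at most $1/2$. Hence, in deterministic polynomial time, we can assign to any cell $c$ a power of two $w(c)$ with

$$
e^{-W}\le w(c)\le25e^{-W}\quad\text{on the closed cell }c.\tag{4.2}
$$

Put $w_*=\sum_cw(c)$ and $\pi(c)=w(c)/w_*$. Let $c_0$ be a cell containing $0$.

**Proposition 4.2.** *A cell with law exactly $\pi$ can be drawn in expected polynomial time.*

*Proof.* Consider the lazy Metropolis chain that moves from $c$ to an adjacent cell $c'$ with probability $\min(1,w(c')/w(c))/(4q)$. By (4.2), the integral of $e^{-W}$ over their common facet is at most $h^{q-1}\min(w(c),w(c'))$. So (F3) and (4.2) show that the conductance is at least

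$$
\frac h{50q\operatorname{diam}\mathcal C}.
$$

Since $W$ is $L$-Lipschitz, $\log(1/\pi_{\min})$ is polynomially bounded. By (F4), after $T=\mathrm{poly}\cdot\log(2/\epsilon)$ steps from $c_0$, the law $\nu$ of the chain satisfies $(1-\epsilon)\nu\le\pi$.

We remove the remaining error as in [12]. With probability $1-\epsilon$, run the chain for $T$ steps. With probability $\epsilon$, compute the whole rational probability vector $(\pi-(1-\epsilon)\nu)/\epsilon$ and draw from it. The output has law $\pi$.

The second branch costs at most $J^a$ times a polynomial in $T$ and the input size, for an absolute constant $a$. Choose $\epsilon=J^{-a}$. Then both $T$ and the expected cost are polynomial. ∎

### 4.3 The sampler

> **Algorithm.**
>
> 1. Draw a cell $c\sim\pi$ and toss a fair coin.
> 2. On heads, draw $x$ uniformly in $c$, and accept it with probability $e^{-U(x)}/w(c)$.
> 3. On tails, reject unless $c=c_0$. If $c=c_0$, draw $x$ uniformly in $\mathcal D$, and accept it with probability
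> $$\mathbf 1_{x\notin\mathcal C}\;\frac{e^{-U(x)}\operatorname{vol}\mathcal D}{w(c_0)h^q}.$$
> 4. Repeat steps 1–3 until some $x$ is accepted, and put $M=M(x)$.
> 5. Draw a standard normal $n\times p$ matrix $Z$, and orthonormalize $(I-\bar X\bar X^T)Z$ by Gram–Schmidt to get $V$. Output the frame (3.1).

*Proof of Theorem 4.1.* *Correctness.* The acceptance probability in step 2 is at most $1$ by (4.2). In step 3 we have $w(c_0)\ge e^{-B}$, and $U\ge10B^2-B$ outside $\mathcal C$. So the logarithm of the acceptance probability is at most

$$
-10B^2+2B+(B+1)q\log2+q\log(4Bq)<0.
$$

In one trial, the density of acceptance at $x$ is $e^{-U(x)}/(2h^qw_*)$, both inside and outside $\mathcal C$. Hence $M$ has the law (3.2), and the output is Gaussian by Theorem 3.1.

*Running time.* By (4.2) and Lemma 4.2, a trial succeeds with probability

$$
\frac{\int e^{-U}}{2h^qw_*}\ge\frac1{100}.\tag{4.3}
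$$

Continuous random variables are revealed digit by digit. An acceptance test compares a uniform variable with a function of $x$. By (2.2) and Proposition 4.1, this function can be found to within $2^{-j}$ in time polynomial in $j$ and the input size, once the sign of $\lambda(x)=\lambda_{\min}N(x)$ and membership in $\mathcal C$ are known.

The function $\lambda$ is concave, and $\lambda(0)\ge3/4$. With $\Omega=\{\lambda>0\}$ and $0<t<1/2$, it follows that

$$
\{|\lambda|\le t\}\subset(1+2t)\Omega\setminus(1-2t)\Omega.
$$

This set has volume at most $2^{\mathrm{poly}}t$, as does the $t$-neighbourhood of $\partial\mathcal C$. Thus, after time polynomial in $j$ and the input size, a test remains undecided with probability $O(2^{-j})$. Its expected cost is polynomial.

The same holds for step 5. The matrix square root is Hölder continuous, and a Gram–Schmidt pivot is smaller than $2^{-j}$ with probability $O(p2^{-j})$.

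*The normalizing factor.* By (F1), $C(\sigma)$ is an explicit multiple of $\int e^{-U}$. The probability (4.3) can be estimated by repeated trials, so it remains to estimate $w_*$.

Choose a polynomially bounded positive integer $r\ge\max_c|\log_2w(c)|$, and put

$$
w_j=2^{\lfloor(j/r)\log_2w\rfloor},\qquad0\le j\le r.
$$

Each $w_j$ is within an absolute constant factor of $e^{-jW/r}$, so the proof of Proposition 4.2 applies to it. The ratio $\sum w_{j+1}/\sum w_j$ is the mean, under the law proportional to $w_j$, of a variable with values in $[1/2,2]$. Polynomially many samples estimate all these ratios with relative error $\varepsilon/(10r)$. Since $\sum w_0=J$ and $w_r=w$, their product gives $w_*$. ∎

## 5 Hardness of sampling beyond admissible metrics

Admissibility says that $g\ge g_H$. The next theorem shows that Theorem 4.1 does not extend to the condition $g\ge(1-\delta)g_H$.

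**Theorem 5.1.** *For every $\delta\in(0,1)$ there is a constant $\kappa$ with the following property. Consider the $\kappa$-bounded metrics (2.1) on $\mathrm{St}(p,n)$, $n>2p$, that satisfy*

$$
(1-\delta)g_H\le g\le g_H .
$$

*Unless $\mathrm{NP}=\mathrm{RP}$, this class has no sampler with error $1/3$ running in expected polynomial time. Nor does it have a randomized polynomial-time algorithm approximating $C(\sigma)$ within a factor $2$.*

The proof has two parts. Samples determine $\Phi(0)$, the squared distance between two mutually orthogonal frames. For suitable metrics, this number in turn determines a maximum cut up to a small error.

**Proposition 5.1.** *Fix $\kappa$ and $\zeta\in(0,1)$. Suppose that a class of $\kappa$-bounded pairs $(H,Q)$ has either algorithm of Theorem 5.1 for all $n>2p$. Then $\Phi(0)$ can be estimated on this class to within $4\zeta$ in randomized polynomial time.*

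*Proof.* Put $\beta=1/(2\sigma^2)$, let $dM$ be normalized Lebesgue measure on $\mathbb B$, and define

$$
F(t)=-\frac1\beta\log\int_{\mathbb B}e^{-\beta(\Phi+tb)}\,dM.
$$

This function is nonnegative and increasing for $t\ge0$. By Theorem 3.1, the integrand is proportional to the density of $\bar X^TY$ in ambient dimension $n=2p+1+2\beta t$. Here we use the fact that $\Phi$ does not depend on $n$.

*Choice of parameters.* Choose an integer $t_*\ge10\kappa p(\Lambda/\zeta)^4$. Then

$$
\Phi+tb\ge\Phi(0)-\zeta\qquad(t\ge t_*).
$$

For $\|M\|\le(\zeta/\Lambda)^2$ this follows from (2.2). For larger $M$ it follows from $b(M)\ge\|M\|^2$.

Next choose $u\in(0,1/3)$, and then the reciprocal $\tau$ of an integer, so that

$$
\Lambda(u\sqrt p)^{1/2}+4t_*pu^2\le\frac\zeta2,\qquad15\kappa pu\le\frac\zeta3,\qquad\tau p\log\frac1u\le\frac\zeta3.
$$

Put $T=t_*/\tau$. Finally choose a rational $\sigma$ such that $\beta\tau$ is an integer and

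$$
\frac{p^2\log(1/u)}\beta\le\frac\zeta3,\qquad\frac{4T}\beta\le\zeta.
$$

All of $t_*$, $1/u$, $T$ and $\beta$ can be taken polynomial in $p$.

The sets $u\mathbb B$ and $(1-2u)I+u\mathbb B$ both have measure $u^{p^2}$. On the first, $\Phi\le\Phi(0)+\Lambda(u\sqrt p)^{1/2}$ and $b\le2pu^2$. On the second, $\Phi\le15\kappa pu$ and $b\le p\log(1/u)$. Restricting the integral to these sets gives the upper bounds in

$$
0\le F(0)\le F(\tau)\le\zeta,\qquad|F(t)-\Phi(0)|\le\zeta\quad(t_*\le t\le2t_*).\tag{5.1}
$$

*Using a sampler.* For $1\le j\le T$, consider the Gaussian in dimension $n_j=2p+1+2\beta j\tau$. Under this law,

$$
E\,e^{\pm\beta\tau b}=\exp\big(\beta[F(j\tau)-F((j\mp1)\tau)]\big).
$$

By Markov's inequality, with probability at least $1-2e^{-4}$,

$$
F((j+1)\tau)-F(j\tau)-\frac4\beta\le\tau b\le F(j\tau)-F((j-1)\tau)+\frac4\beta.\tag{5.2}
$$

A sampler with error $1/3$ therefore satisfies (5.2) with probability greater than $0.6$. Let $b_j$ be the median of $b$ over $O(\log(2T))$ independent runs. With high probability, all the $b_j$ satisfy (5.2). Summing over $j$, both sides telescope, and (5.1) gives

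$$
\Big|\tau\sum_{j=1}^Tb_j-\Phi(0)\Big|\le3\zeta.
$$

On the event (5.2), $b$ is polynomially bounded and $I-M^TM\succeq e^{-b}I$. So polynomially many output digits keep the total rounding error below $\zeta$.

*Using the normalizing factor.* In dimension $n_T$,

$$
-\frac1\beta\log\frac{C(\sigma)}{\operatorname{vol}_g\mathrm{St}(p,n_T)}=F(t_*)-F_0(t_*),
$$

where $F_0$ is defined like $F$ with $\Phi$ replaced by $0$. Restricting to $u\mathbb B$ shows that $0\le F_0(t_*)\le\zeta$. The volume is explicit. Hence an approximation of $C(\sigma)$ within a factor $2$ gives $\Phi(0)$ to within $4\zeta$. ∎

Now take a graph with $m$ vertices, edge set $E$, maximum degree at most $3$, and maximum cut $\mu$. Put $p=2m$, and call the columns of a frame $x_1,\dots,x_m,y_1,\dots,y_m$. For rational $0<\epsilon\le1/12$ define

$$
g=\sum_i|x_i'|^2+\epsilon^4\sum_i|y_i'|^2-\epsilon\sum_{ij\in E}(z_i-z_j)^2,\qquad z_i=\langle y_i,x_i'\rangle.\tag{5.3}
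$$

The $z_i$ are entries of $X^T\Delta$, so this has the form (2.1) with $H=\operatorname{diag}(I_m,\epsilon^4I_m)$. Moreover,

$$
\sum_{ij\in E}(z_i-z_j)^2\le6\sum_iz_i^2\le6\sum_i|x_i'|^2.
$$

Thus $(1-6\epsilon)g_H\le g\le g_H$, and $g$ is $\epsilon^{-4}$-bounded. The columns $y_i$ are cheap to move. Pointing $y_i$ along or against the velocity of $x_i$ chooses a side of the cut.

**Proposition 5.2.** *For the metric (5.3), with $\omega=\pi/2$,*

$$
\Big|\frac{\Phi(0)}{\omega^2}-(m-4\epsilon\mu)\Big|\le72\epsilon^2m.
$$

*Proof.* *Lower bound.* For $u\in\mathbf R^m$ put

$$
f(u)=\max_{s\in\{\pm1\}^m}\sum_{ij\in E}(s_iu_i-s_ju_j)^2.
$$

Then $\sqrt f$ is a seminorm, $f(u)\le6|u|^2$, and $f(\omega\mathbf 1)=4\omega^2\mu$.

Take a curve on $[0,1]$ joining mutually orthogonal frames, and put $u_i=|x_i'|$. Since $|z_i|\le u_i$ and a convex function on a box is maximized at a vertex, the last sum in (5.3) is at most $f(u)$.

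Write $u=\omega\mathbf 1+v$. Each $x_i$ travels a spherical distance of at least $\omega$, so $\int v_i\ge0$. Hence

$$
\int|u|^2\ge m\omega^2+\int|v|^2.
$$

The triangle inequality for $\sqrt f$ gives

$$
f(u)\le4\omega^2\mu+12\omega\sqrt m\,|v|+6|v|^2.
$$

So the energy of the curve is at least

$$
\omega^2(m-4\epsilon\mu)+\int\Big(\tfrac12|v|^2-12\epsilon\omega\sqrt m\,|v|\Big)\ge\omega^2(m-4\epsilon\mu-72\epsilon^2m).
$$

*Upper bound.* Let $s\in\{\pm1\}^m$ be a maximum cut. Give each vertex its own copy of $\mathbf R^4$, with basis $e_1,\dots,e_4$, and start from $(x_i,y_i)=(e_1,e_2)$. Perform the following three quarter turns, simultaneously for all $i$.

1. Turn $y_i$ to $s_ie_3$, keeping $x_i$ fixed.
2. For $0\le\theta\le\omega$, follow $x_i=\cos\theta\,e_1+\sin\theta\,e_3$ and $y_i=s_i(-\sin\theta\,e_1+\cos\theta\,e_3)$.
3. Turn $y_i$ from $-s_ie_1$ to $e_4$, keeping $x_i=e_3$ fixed.

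The final frame is orthogonal to the initial one. The first and third turns each have length $\epsilon^2\omega\sqrt m$. During the second we have $z_i=s_i\theta'$, so its length is $\omega(m+\epsilon^4m-4\epsilon\mu)^{1/2}$. Therefore

$$
\Phi(0)\le\omega^2\big(\sqrt{m-4\epsilon\mu}+3\epsilon^2\sqrt m\big)^2\le\omega^2(m-4\epsilon\mu+15\epsilon^2m).\qquad∎
$$

*Proof of Theorem 5.1.* Maximum cut is APX-hard on graphs of maximum degree $3$ [20]. Hence there is an absolute constant $\gamma>0$ such that estimating $\mu$ to within $\gamma m$ is NP-hard.

Fix a positive rational $\epsilon\le\min(\delta/6,\,1/12,\,\gamma/20)$, and put $\kappa=\lceil\epsilon^{-4}\rceil$. The metrics (5.3) then belong to the class in the theorem. If either algorithm existed, Proposition 5.1 with $\zeta=\epsilon^2/4$ would give an estimate $\widehat\Phi$ of $\Phi(0)$ with error at most $\epsilon^2$. By Proposition 5.2,

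$$
\Big|\frac{m-\widehat\Phi/\omega^2}{4\epsilon}-\mu\Big|\le19\epsilon m<\gamma m.
$$

Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 6 Conclusions

For $n>2p$, the Gaussian distribution of [1], with the metric used there, can be sampled exactly in expected polynomial time at every scale. Its normalizing factor can also be approximated efficiently. Both results extend to all admissible metrics of polynomial conditioning. Homogeneity alone does not make the model tractable, since both tasks are NP-hard for invariant metrics arbitrarily close to admissible ones.

The results are complexity bounds. The polynomials have high degree, and we report no experiments. Two cases are not settled. The first is $p<n\le2p$. The second is the canonical metric of [10], given by $H=I$ and $Q(A)=-\frac12\|A\|^2$. That metric is not admissible, and Theorem 5.1, which treats the metric as part of the input, does not decide its complexity.

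## References

[1] R. Chakraborty and B. C. Vemuri. Statistics on the (compact) Stiefel manifold: Theory and applications. arXiv:1708.00045, 2017.

[2] S. Said, H. Hajri, L. Bombrun and B. C. Vemuri. Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices. *IEEE Trans. Inform. Theory* 64, 2018.

[3] H. Chen, Y. Tan, C. Huang, H. Zhu and Q. Sun. Mixture of geodesic factor analyzers on Riemannian homogeneous spaces. arXiv:2608.06971.

[4] Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong and B. Jiang. Gaussian differential privacy on Riemannian manifolds. arXiv:2311.10101.

[5] X. Cheng, J. Zhang and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. arXiv:2402.10357.

[6] Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.

[7] R. T. Wang and L.-H. Lim. No closed-form formula for Stiefel geodesics. arXiv:2610.37568.

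[8] S. Mataigne, P.-A. Absil and N. Miolane. Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics. arXiv:2408.07072.

[9] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[10] A. Edelman, T. A. Arias and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20, 1998.

[11] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *Proc. STOC*, 1991.

[12] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

[13] Z. Lai, L.-H. Lim and T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839.

[14] A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13, 1998.

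[15] M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[17] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[18] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

[19] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
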